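# FACES FOR A SYSTEM OF INEQUALITIES IN 0–1 VARIABLES ARE RAISED FROM LOW DIMENSION

Claude

*Autonomous unpublished manuscript*

Consider $m$ linear inequalities in 0–1 variables, with integer data, subdeterminants at most $\delta$ in absolute value, and a full-dimensional integer hull. We show that every face (facet) of the hull is obtained by raising, one variable at a time, a face in at most $c_m\delta\log(2\delta)$ variables. The constant $c_m$ depends only on $m$, so the bound involves neither the number of variables nor the right-hand side. For every $m$ there are systems for which more than $\delta/2$ variables are needed.

For fixed $m$ and $\delta$ it follows that one finite table describes all such hulls, and that their non-elementary faces can be listed in polynomial time per face. Corresponding statements hold for a single inequality with arbitrary coefficients and a fixed number of strong covers, when these covers are given.

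## 0. Introduction

Wolsey [17] generated faces for a linear inequality in 0–1 variables by fixing some variables at 0 or 1, taking a face of the smaller problem, and restoring the variables in turn. He observed that some faces are missed, and called the inequalities with such faces Type d. He asked when all faces come from lower dimension, and how the remaining ones might be found.

Here these questions are treated for any fixed number $m$ of inequalities with a full-dimensional hull. We prove that raising is a complete procedure, provided it starts from all faces in $O(\delta\log 2\delta)$ variables, where $\delta$ is the largest subdeterminant. If the matrix entries are at most $\Delta$ in absolute value, this is $O(\Delta^m\log 2\Delta)$ variables. Apart from the logarithm and the constant, the bound cannot be lowered.

The closest earlier result appears to be that of Hammer and Peled [10]. They derive all faces of one inequality with positive coefficients and right-hand side $b$ from a master problem in $O(b\log b)$ variables. For an arbitrary right-hand side, complete descriptions are known for one inequality with two distinct coefficients [16] or with divisible coefficients [15]. Faces raised from covers are studied in [1, 9, 17], and for few distinct coefficients in [11]. Gomory's corner polyhedra [7] give a finite theory for several rows and a given determinant, but for a relaxation in which the bounds on the basic variables are discarded.

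Section 2 gives a condition under which a variable can be dropped from a face. Sections 3 and 4 show that the condition fails for only a few variables. The main theorem and the lower bound follow in Section 5. Sections 6 and 7 treat the complete integer hull and inequalities with few strong covers.

## 1. Definitions and notation

The system to be studied is

$$Ax\le b,\qquad x\in\{0,1\}^n, \tag{1}$$

where $A$ is an integer $m\times n$ matrix with columns $A_j$, and $b$ is an integer vector. Let $\delta$ be the largest absolute value of an $m\times m$ minor of $(A,I)$. Equivalently, it is the largest absolute value of a subdeterminant of $A$ of any order, or 1 if $A=0$. We write $x(C)=\sum_{j\in C}x_j$, and $\|\cdot\|$ for the maximum norm.

**Assumption 1.1.** The convex hull of the solutions of (1) has dimension $n$.

**Definition 1.2.** Suppose that

$$\alpha x\le\alpha_0 \tag{2}$$

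holds at all feasible points, with $\alpha\ne0$. A feasible point is *tight* if it satisfies (2) with equality. As in [17], (2) is a *face* if the tight points affinely span the hyperplane $H=\{x:\alpha x=\alpha_0\}$. A face is *elementary* if it is one of the bounds $x_j\ge0$, $x_j\le1$.

A non-elementary face has at least two nonzero coefficients, so no coordinate is constant on $H$.

**Definition 1.3.** A face of (1) is *raised from* a set $J$ of variables if the variables outside $J$ can be fixed at 0 or 1, one after another, so that after each step the remaining system is full-dimensional and the remaining inequality is a face of it.

Read backwards, this is the sequential lifting of Padberg [14] and Wolsey [17, Theorem 2.1]. Each coefficient is determined by the preceding ones, since the new inequality must be valid and must be tight at some point where the restored variable takes its other value. An elementary face is raised from its own variable. Conversely, raising a face always produces a face.

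**Definition 1.4.** A *class* is a maximal set of variables with the same column. Two variables are *twins* if they have the same column and the same coefficient in (2). A *level* is a maximal set of twins.

N.B. Permuting twins preserves feasibility and tightness. Complementing a variable, that is, replacing $x_j$ by $1-x_j$, changes the signs of $A_j$ and $\alpha_j$. It does not affect $\delta$ or Definition 1.3. Throughout, the constants in $O(\cdot)$ depend only on $m$ and are computable.

Three classical results will be used.

*Steinitz lemma* [8]. Vectors in $\mathbb R^m$ of norm at most 1 and with sum zero can be ordered so that every partial sum has norm at most $m$.

*Beck–Fiala theorem* [2]. Vectors of $\ell_1$-norm at most 1, in any dimension, can be given signs so that their signed sum has maximum norm at most 2.

*Kneser's theorem* [13, Chapter 4]. Let $E$ be a nonempty subset of a finite abelian group, let $kE$ be its $k$-fold sumset, and let $Z$ be the stabilizer of $kE$. Then $|kE|\ge k|E+Z|-(k-1)|Z|$.

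## 2. Dropping a variable

From here to the end of Section 4, (2) is a non-elementary face.

**Definition 2.1.** A class $C$ is *rigid* if the tight points with $x(C)\le|C|-2$ do not affinely span $H$.

In particular, if $C$ is rigid then some tight point has $x(C)\ge|C|-1$.

**Lemma 2.2.** *Suppose that the class $C$ is not rigid, and that some feasible non-tight point has a zero in $C$. Let $j\in C$ have the least coefficient in (2). Then $j$ has a twin, and setting $x_j=0$ leaves a non-elementary face of a full-dimensional system.*

**Proof.** Let $L$ be the level of $j$. A tight point with a one in $L$ has ones throughout $C\setminus L$, since otherwise an exchange within $C$ would increase $\alpha x$.

The tight points with $x(C)\le|C|-2$ span $H$, so one of them, say $y$, has $y_j=1$. Then $1\le y(L)\le|L|-2$. Hence $|L|\ge3$, and every tight point with $x(C)\le|C|-2$ has a zero in $L$.

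Let $\beta$ be an affine function vanishing at all tight points with $x_j=0$. Take distinct $i,i'\in L\setminus\{j\}$. By permuting $y$ we obtain two tight points with $x_j=0$ that differ by $e_i-e_{i'}$. So $\beta$ has the same coefficient on all of $L\setminus\{j\}$.

After adding a multiple of $x_j$, we may suppose that $\beta$ is symmetric on $L$. It then vanishes at every tight point with a zero in $L$, and hence on $H$. Thus the original $\beta$ is a combination of $x_j$ and $\alpha x-\alpha_0$. The tight points with $x_j=0$ therefore have affine dimension $n-2$.

For full dimension we need a feasible non-tight point with $x_j=0$. If $L=C$, permute the point given in the hypothesis. If $L\ne C$, move a one of $y$ from $C\setminus L$ into $L$. The resulting point is feasible and not tight, and it still has a zero in $L$, which can be moved to $j$.

Finally, if $\alpha_j=0$ the support of $\alpha$ is unchanged, and if $\alpha_j\ne0$ at least two twins of $j$ remain. So the new face is not elementary. ∎

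## 3. Blocks and exchanges

We first rewrite the maximization of $\alpha x$ as the choice of a cheapest set of items with a prescribed small sum.

Take a basic optimal solution $(x^*,\sigma^*)$ of

$$\max\{\alpha x:\ Ax+\sigma=b,\ 0\le x\le1,\ \sigma\ge0\},$$

with optimal multipliers $\pi\ge0$ for the equations. Complement the variables with $x_j^*=1$, keeping the same notation. By complementary slackness, $\pi A_j-\alpha_j\ge0$ for all $j$, and $\pi_i=0$ whenever $\sigma_i^*>0$.

Put $\bar\sigma=\lfloor\sigma^*\rfloor$. As there are only $m$ basic variables, $b-\bar\sigma$ is a combination of at most $m$ columns of $(A,I)$ with coefficients in $[0,1)$. Introduce the following *items*:

- each variable $j$, with vector $A_j$ and cost $\pi A_j-\alpha_j$;
- for each row $i$, a sufficiently large finite supply of items with vector $e_i$ and cost $\pi_i$;
- for each row $i$, $\bar\sigma_i$ items with vector $-e_i$ and cost 0.

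The feasible points $x$ are exactly the variable parts of the sets of items with vector sum $b-\bar\sigma$. The cost of such a set is $\pi b-\alpha x$.

Let $B$ be an $m\times m$ submatrix of $(A,I)$ with $|\det B|=\delta$, and multiply all vectors by $B^{-1}$. Put $\Gamma=B^{-1}\mathbb Z^m$ and $r=B^{-1}(b-\bar\sigma)$. For a set $S$ of items, let $v(S)$ be its vector sum and $1_S$ its incidence vector. Call $S$ a *solution* if $v(S)=r$. By Cramer's rule and the choice of $B$ we have the following.

**(a)** The lattice $\Gamma$ has determinant $1/\delta$ and a basis in $[-1,1]^m$.

**(b)** Every item has its vector in $\Gamma\cap[-1,1]^m$ and a nonnegative cost. Also $\|r\|\le m$.

**(c)** The feasible points are the variable parts of the solutions. Such a point is tight if and only if the solution is *optimal*, that is, has the least cost $\gamma$.

N.B. Only (a)–(c) are used in this section and the next. They remain true, with the same $\Gamma$, $r$ and $\delta$, when a variable is dropped by Lemma 2.2.

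Let $\Lambda\subseteq\Gamma$ be a lattice of any rank and let $V$ be its linear span. Its determinant is measured in $V$, with $\det\{0\}=1$. Let $s=s(\Lambda)$ be the number of cosets of $\Lambda$ in $\Gamma$ that lie within distance $3m$ of $V$.

**Lemma 3.1.** *We have $1\le s=O(\delta\det\Lambda)$.*

*Moreover, take any finite family of vectors in $\Gamma\cap[-1,1]^m$ whose sum is within distance $m$ of $V$. It can be partitioned into a remainder with fewer than $s$ members and a number of blocks, each with at most $s$ members and with sum in $\Lambda$.*

**Proof.** By (a), $\Gamma$ has a fundamental parallelepiped of volume $1/\delta$ inside $[-m,m]^m$. Place a translate of it at a representative of each counted coset. These translates embed disjointly in $\mathbb R^m/\Lambda$ and lie within distance $4m$ of $V$. That region of $\mathbb R^m/\Lambda$ has volume $O(\det\Lambda)$, which gives the bound on $s$.

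Suppose that the family has at least $s$ members. Apply the Steinitz lemma to their deviations from their mean, which have norm at most 2. In the resulting order, every partial sum of the family is within $2m$ of the segment from 0 to the total, and hence within $3m$ of $V$.

Two of the first $s+1$ partial sums, counting the empty one, are therefore congruent modulo $\Lambda$. The members between them form a block. Removing it does not change the distance of the total from $V$, so the step can be repeated. ∎

**Definition 3.2.** A set $S$ of items is a *$\Lambda$-solution* if $v(S)\in r+\Lambda$. Given a partition of the items into groups, the *profile* $p(S)$ consists of $v(S)$ followed by the number of items of $S$ in each group.

By Lemma 3.1, every $\Lambda$-solution contains a $\Lambda$-solution with fewer than $s$ items. The next lemma shows that $\Lambda$-solutions can be averaged with a small error in the profile and no change in the total cost.

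**Lemma 3.3.** *Fix a partition of the items. Let $S_1,\dots,S_q$ be $\Lambda$-solutions, where $q$ is a power of 2. There are $\Lambda$-solutions $U_1,\dots,U_q$ such that $\sum_i1_{U_i}=\sum_i1_{S_i}$ and, for every $k$,*

$$\Big\|p(U_k)-\frac1q\sum_ip(S_i)\Big\|\le(m+1)\,s\log_2q .$$

**Proof.** Let $q=2$. Take the vectors of $S_2\setminus S_1$ and the negatives of the vectors of $S_1\setminus S_2$. Their sum is in $\Lambda$, so the remainder in Lemma 3.1 is itself a block or is empty. Switching the membership of the items of one block changes the profile by a vector of $\ell_1$-norm at most $(m+1)s$.

Give these vectors signs by the Beck–Fiala theorem. Obtain $U_1$ from $S_1$ by switching the positive blocks, and $U_2$ from $S_1$ by switching the negative blocks. Both are $\Lambda$-solutions, and $1_{U_1}+1_{U_2}=1_{S_1}+1_{S_2}$. Their profiles differ from the mean by half the signed sum, whose norm is at most $(m+1)s$.

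For larger $q$, apply induction to each half of the list. Then pair the sets from one half with those from the other, and apply the case $q=2$. ∎

## 4. Rigid classes

We show that there cannot be many large rigid classes. The first step is that many distinct columns suffice to correct the errors made in Lemma 3.3.

**Lemma 4.1.** *Let $T\subseteq\Gamma\cap[-1,1]^m$ have $t\ge1$ elements. Let $\Lambda$ be the lattice generated by $T$, and put $s=s(\Lambda)$ and $D=\delta/t$. Then $1\le s=O(D)$.*

*There are also $u_1,\dots,u_d\in T$, with $d\le m$, such that every $y\in\Lambda$ with $\|y\|\le cs$ has a representation*

$$y=\sum_{w\in T}k_ww,\qquad k_w\in\mathbb Z,\qquad \sum_w|k_w|=O\big((c+1)D\big),$$

*in which $k_w\ge0$ for all $w\notin\{u_1,\dots,u_d\}$.*

**Proof.** Let $d$ be the rank of $\Lambda$. Choose $u_1,\dots,u_d\in T$ to maximize the $d$-dimensional volume $\Omega$ of their parallelepiped, with $\Omega=1$ if $d=0$. Then $\Omega=O(1)$, and every member of $T$ has coordinates in $[-1,1]$ with respect to this basis.

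Let $\Lambda_0$ be the lattice generated by the $u_i$, and let $Q=\Lambda/\Lambda_0$. Let $E\subseteq Q$ be the image of $T\cup\{0\}$. A coset of $\Lambda_0$ contains at most $3^d$ members of $T$, so

$$t/3^d\le|E|\le|Q|=\Omega/\det\Lambda .$$

Together with $1\le s=O(\delta\det\Lambda)$ this gives

$$s=O(\Omega D)=O(D),\qquad |Q|=O(\delta). \tag{3}$$

Put $k=\lceil2|Q|/|E|\rceil$, so that $k=O(D)$. We claim that $kE=Q$. If not, the stabilizer $Z$ of $kE$ is a proper subgroup. Since $E$ contains 0 and generates $Q$, we have $|E+Z|\ge2|Z|$. Kneser's theorem then gives $|kE|>k|E|/2\ge|Q|$, which is impossible.

Hence $y$ is a sum of at most $k$ members of $T$ and an element of $\Lambda_0$. By Cramer's rule and (3), the coordinates of $y$ in the basis $u_i$ are $O(cs/\Omega)=O(cD)$. The coordinates of the element of $\Lambda_0$ differ from these by at most $k$. ∎

**Theorem 4.2.** *There is a constant $K$, depending only on $m$, such that under (a)–(c), for every integer $R\ge1$, at most $K\delta/R$ rigid classes have $R$ or more members.*

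**Proof.** Let $T$ be the set of vectors of these classes. Write $C_w$ for the class with vector $w$, and $n_w\ge R$ for its size. Suppose that $t=|T|>K\delta/R$, and take $\Lambda$, $s$, $D$ and $u_1,\dots,u_d$ from Lemma 4.1. Then

$$R>KD,\qquad 1\le s=O(D).$$

None of the implied constants below depends on $K$. By taking $K$ large, we may therefore make every term $O(D)$ as small a fraction of $R$ as we wish.

*Step 1. Most members of each class are cheap.*

Let $\gamma_0$ be the least cost of a $\Lambda$-solution, and put $\eta=\gamma-\gamma_0\ge0$. As costs are nonnegative, $\gamma_0$ is attained by a $\Lambda$-solution $S_0$ with fewer than $s$ items.

For $w\in T$, rigidity gives an optimal solution $S_w$ containing at least $n_w-1$ members of $C_w$. This solution contains a $\Lambda$-solution with fewer than $s$ items, which costs at least $\gamma_0$. So at least $n_w-s$ members of $C_w$ have total cost at most $\eta$.

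Call an item *cheap* if its cost is at most $8\eta/R$. At most $R/8$ of those members are not cheap. Hence

$$C_w\text{ has at least }\tfrac78n_w-s\text{ cheap members.} \tag{4}$$

*Step 2. The relaxation modulo $\Lambda$ is exact.*

Let $q$ be the power of 2 with $8m\le q<16m$. Apply Lemma 3.3 to $S_{u_1},\dots,S_{u_d}$ and $q-d$ copies of $S_0$, using the classes as groups and one more group for the other items. The cheapest resulting set $U$ costs at most $\gamma_0+d\eta/q\le\gamma_0+\eta/8$. It satisfies $\|v(U)-r\|=O(s)$, and

$$|U\cap C_{u_i}|\ge R/q-O(D)\quad(1\le i\le d),\qquad |U\cap C_w|\le n_w/8+O(D)\quad(w\in T). \tag{5}$$

Represent $r-v(U)$ by Lemma 4.1. If $k_w<0$, remove $|k_w|$ members of $C_w$ from $U$. If $k_w>0$, add $k_w$ cheap members of $C_w$. By (4) and (5), enough members are available.

The result is a solution $Y$. Only $O(D)$ cheap items were added, so for large $K$

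$$\gamma_0+\eta\le\operatorname{cost}(Y)\le\gamma_0+\eta/8+O(D)\,\eta/R\le\gamma_0+\eta/2 .$$

Therefore $\eta=0$. It follows that $Y$ is optimal, that cheap items cost nothing, and that no $\Lambda$-solution costs less than $\gamma$. The estimates (5) hold for $Y$ as well.

*Step 3. The classes are not rigid.*

Let $S$ be any optimal solution. Apply Lemma 3.3 to $S$ and $Y$, now using the sets $C_w\cap Y$ and $C_w\setminus Y$ as groups, with one more group for the other items. We obtain $\Lambda$-solutions $U_1,U_2$ with

$$1_{U_1}+1_{U_2}=1_S+1_Y .$$

Their costs add up to $2\gamma$, so each costs exactly $\gamma$. For $k=1,2$ we have $\|v(U_k)-r\|=O(s)$, and

$$|U_k\cap Y\cap C_{u_i}|\ge\frac R{2q}-O(D),\qquad |(U_k\cup Y)\cap C_w|\le\tfrac58n_w+O(D).$$

By (4), at least $n_w/4-O(D)$ cheap members of $C_w$ lie outside $U_k\cup Y$.

Correct $U_k$ to a solution by Lemma 4.1, removing only items of $U_k\cap Y$ and adding only cheap items outside $U_k\cup Y$. Let $h_k$ be the change in the incidence vector. Each correction involves $O(D)$ items, so $h_1$ and $h_2$ can be chosen with disjoint supports.

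The vector sums of the two corrections add up to $2r-v(U_1)-v(U_2)=0$. Hence each of

$$1_{U_1}+h_1,\qquad 1_{U_2}+h_2,\qquad 1_Y+h_1+h_2$$

is the incidence vector of a solution. Each costs at most $\gamma$ and is therefore optimal. Each contains at most $\frac58n_w+O(D)\le n_w-2$ members of $C_w$, for every $w\in T$. Finally,

$$1_S=(1_{U_1}+h_1)+(1_{U_2}+h_2)-(1_Y+h_1+h_2).$$

By (c), every tight point is thus an affine combination of tight points with $x(C_w)\le n_w-2$. This contradicts the rigidity of $C_w$. ∎

## 5. Lower-dimensional faces

**Theorem 5.1.** *For every $m$ there is a constant $c_m$ with the following property. Let (1) satisfy Assumption 1.1, and let (2) be a non-elementary face. After complementing some variables, there is a set $J$ with*

$$|J|\le c_m\,\delta\log(2\delta)$$

*such that*

(i) *(2) is raised from a non-elementary face on $J$, the other variables being fixed at 0;*

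(ii) *every variable outside $J$ has a twin in $J$.*

**Proof.** Complement variables as in Section 3. Apply Lemma 2.2 for as long as possible, and let $J$ be the set of variables left. This gives (i). Each dropped variable had a twin that was still present, so (ii) follows by induction.

The final system is full-dimensional and satisfies (a)–(c), so it has a solution that is not optimal. Decompose this solution by Lemma 3.1 with $\Lambda=\{0\}$, for which $s=O(\delta)$. The remainder is a solution. If the remainder is optimal, some block has positive cost, and we add that block to it. In either case we obtain a feasible non-tight point $y$ with $O(\delta)$ ones.

Since Lemma 2.2 no longer applies, every class is rigid or is contained in the support of $y$. The classes of the second kind contain $O(\delta)$ variables in all. By Theorem 4.2, the rigid classes contain at most

$$\sum_{1\le R\le K\delta}\frac{K\delta}{R}=O(\delta\log2\delta)$$

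variables. ∎

N.B. In the original variables, both fixings at 0 and fixings at 1 occur. By (ii), each raising step merely copies a coefficient already present, up to sign.

The linear term in the bound is necessary for every number of rows.

**Theorem 5.2.** *For every $m\ge1$ there are systems (1) satisfying Assumption 1.1, with $\delta$ arbitrarily large, that have a face which is not raised from any set of $\delta/2$ or fewer variables.*

**Proof.** Let $p=3h+1$ and $q=2h+1$, with $h\ge2$. These are coprime, since $3q-2p=1$. Take disjoint sets $N_0,\dots,N_m$ of $2\nu$ variables each, where $\nu$ is large, and put

$$z_i=x(N_i)-\nu\quad(0\le i\le m),\qquad \ell_i=qz_i-pz_{i-1}\quad(1\le i\le m).$$

The system consists of the $m$ inequalities

$$\ell_i\ge0\quad(1\le i<m),\qquad \ell_1+\dots+\ell_{m-1}+2\ell_m\le1 .$$

The maximal minors of the map $z\mapsto\ell$ are $\pm p^iq^{m-i}$, and these have no common divisor. So the map takes $\mathbb Z^{m+1}$ onto $\mathbb Z^m$, and its integer kernel is generated by

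$$\kappa=(q^m,\ pq^{m-1},\ \dots,\ p^m).$$

The nonzero $m\times m$ minors of the system are $\pm2p^iq^{m-i}$, and its smaller minors are $O(p^{m-1})$. Thus $\delta=2p^m$ for large $h$.

The inequality $\ell_m\le0$ is valid. At a tight point, $\ell$ takes one of the $m$ values $0,e_1,\dots,e_{m-1}$. Choose an integer preimage of each value, and a second preimage of 0. These $m+1$ points affinely span the hyperplane $\ell_m=0$ in $z$-space. A preimage of $-e_m$ is feasible and lies off this hyperplane.

For large $\nu$, all these points satisfy $|z_i|<\nu$, and exchanges inside the sets $N_i$ supply the remaining directions in $x$-space. Hence the system is full-dimensional and $\ell_m\le0$ is a face.

Two tight points differ by at most 1 in each $\ell_i$. On the other hand, if $a,a'$ are integers and one of them is $\pm1$, then $|qa-pa'|\ge h\ge2$. So two tight points never differ by exactly 1 in any $z_i$.

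Now suppose that the face is raised from $J$. We claim that $J$ meets every $N_i$. Otherwise, consider the step at which the last free variable $j$ of some $N_i$ is fixed. Just before this step, $x_j$ is constant on the tight points, by the preceding paragraph. The current face is therefore a bound on $x_j$, and fixing $x_j$ leaves no face. This proves the claim.

The variables in $J$ thus map affinely onto $z$-space, so the tight points of the final system give at least $m+1$ different vectors $z$. Two of these have the same $\ell$, and differ by a nonzero integer multiple of $\kappa$. Hence $|J|\ge\sum_i\kappa_i>p^m=\delta/2$. ∎

## 6. The integer hull

Fix $m$ and $\delta$, and let $N$ be the bound of Theorem 5.1. Choose an integer $G$ that exceeds both $N$ and the bound $O(\delta)$ on $s(\{0\})$ in Lemma 3.1.

**Definition 6.1.** A *template* is a full-dimensional 0–1 system $A^\circ x\le b^\circ$ with $m$ rows and integer data, together with a non-elementary face $\alpha^\circ x\le0$ with coprime integer coefficients, such that

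(i) the entries of $A^\circ$ lie in $[-\delta,\delta]$, and those of $b^\circ$ lie in $[0,G\delta]$;

(ii) there are at most $2N$ levels, each with at most $G$ members.

An *enlargement* is obtained by adding any number of twins to levels with exactly $G$ members, and increasing any entries of $b^\circ$ that equal $G\delta$.

There are finitely many templates, and they can be computed from $m$ and $\delta$.

**Theorem 6.2.** *Under Assumption 1.1, (2) is a non-elementary face of (1) if and only if, after complementing and reordering variables and scaling (2), the pair (1), (2) is an enlargement of a template.*

**Proof.** Suppose that the pair is an enlargement, so that $b\ge0$. Let $x$ be feasible. Take the columns of its ones, together with $|(Ax)_i|$ copies of $-\operatorname{sign}((Ax)_i)\,e_i$ for each $i$. These vectors sum to zero.

Multiply them by $B^{-1}$ as in Section 3, and apply Lemma 3.1 with $\Lambda=\{0\}$. This splits $x$ into 0–1 vectors $y$, each with at most $G$ ones and with $(Ay)_i$ between 0 and $(Ax)_i$. Hence $(Ay)_i\le\min(b_i,G\delta)=b_i^\circ$. A permutation of twins turns $y$ into a feasible point of the template, so $\alpha y\le0$. Adding the pieces shows that (2) is valid.

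The points of the template remain feasible. Each new variable has a twin in the template that equals 1 at some tight point. Exchanging the two gives a tight point at which this new variable is the only new one equal to 1. So each new variable adds one to the dimension of the tight set, and (2) is a non-elementary face.

Conversely, let (2) be a non-elementary face, and take $J$ from Theorem 5.1. Record all feasible points supported in $J$. For each $j\notin J$, record also a tight point with $x_j=1$ supported in $J\cup\{j\}$, obtained by an exchange with a twin in $J$.

Now complement further variables of $J$, so that some tight point supported in $J$ becomes the origin. Then $b\ge0$ and $\alpha_0=0$, and there are at most $2N$ levels. Every recorded point has at most $|J|+1\le G$ ones.

Reduce each level with more than $G$ members to $G$ members by deleting variables outside $J$. Replace each $b_i$ by $\min(b_i,G\delta)$. The recorded points on the retained variables stay feasible, and they show that the result is a template. ∎

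**Theorem 6.3.** *Under Assumption 1.1, the $M$ non-elementary faces of (1) can be listed in time $f(m,\delta)(M+1)$ times a polynomial in the input length. The function $f$ is computable, and the degree of the polynomial is an absolute constant.*

**Proof.** Consider one template. Let its level $L$ have column $a_L$ and coefficient $\beta_L$. Let $y_{L0}$ and $y_{L1}$ count the uncomplemented and complemented variables of (1) assigned to $L$. In the original variables, these have column and coefficient $(a_L,\beta_L)$ and $(-a_L,-\beta_L)$ respectively.

An assignment gives an enlargement exactly when the following linear conditions hold.

- For each possible column, the counts with that column add up to its multiplicity in $A$.
- We have $y_{L0}+y_{L1}=|L|$, with $\ge$ in place of $=$ when $|L|=G$.
- We have $b+\sum_Ly_{L1}a_L=b^\circ$, with $\ge$ in place of $=$ in the rows where $b_i^\circ=G\delta$.

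Prescribing $\alpha_1,\dots,\alpha_j$ only adds lower bounds on sums of counts with a given column and coefficient. Whether such a prescription extends to an enlargement is therefore an integer program in at most $4N$ nonnegative variables. Lenstra's algorithm [12] solves it in time bounded by a function of $N$ times a fixed polynomial in its length.

Choose $\alpha_1,\alpha_2,\dots$ in turn, following only the choices that extend. There are at most $4N$ choices at each step. By Theorem 6.2, the leaves are distinct faces, and the right-hand side of each is read off from the counts. So one template requires $O(Nn(M+1))$ integer programs. Run through all templates and delete repetitions. ∎

## 7. Inequalities with few strong covers

Wolsey [17, Section 8] suggested that an inequality should be easier to handle when it has few strong covers. Since our results allow several rows, they apply to this case however large the coefficients are.

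Consider

$$\sum_ja_jx_j\le a_0,\qquad a_0\ge a_1\ge\dots\ge a_n\ge0,\qquad x\in\{0,1\}^n. \tag{6}$$

A minimal infeasible set $S$ is a *strong cover* if it becomes feasible when its first element is replaced by the next larger index outside $S$, whenever there is one. Let $E(S)$ consist of $S$ and all indices before its first element. By a theorem of Glover [6], stated in [17, Theorem 4.1], a 0–1 point satisfies (6) if and only if $x(E(S))\le|S|-1$ for every strong cover $S$.

**Corollary 7.1.** *There are computable functions $g_1,g_2$ such that, if (6) has $k\ge1$ strong covers, every face is raised from at most $g_1(k)$ variables. Given the strong covers, the $M$ non-elementary faces can be listed in time $g_2(k)(M+1)$ times a fixed polynomial in $n$.*

**Proof.** Glover's system has $k$ rows with 0–1 entries, so $\delta\le k^{k/2}$. Faces and raising depend only on the set of feasible points, which is full-dimensional. Apply Theorems 5.1 and 6.3. ∎

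The factor $M$ is needed, because the number of faces is not bounded in terms of $k$.

**Example 7.2.** Let $|P|=2h$ with $h\ge2$, let $|Q|=4$, and consider

$$7x(P)+4x(Q)\le7(h+1).$$

The minimal infeasible sets have $h-1$, $h$, $h+1$ or $h+2$ members in $P$, and respectively 4, 2, 1 or 0 members in $Q$. A strong cover must use the last indices of $P$. So there are at most $1+6+4+1=12$ strong covers.

For each $Z\subseteq P$ with $|Z|=h$, the inequality

$$2x(Z)+x(P\setminus Z)+x(Q)\le2h+1$$

is valid. It is tight at $Z$ together with any one further variable. It is also tight at $Z$ with any one member replaced by three members of $Q$. These points determine the inequality up to a scalar, so it is a face. Hence there are at least $\binom{2h}{h}$ faces.

## 8. Conclusions

For a fixed number of rows and a full-dimensional hull, the faces that cannot be obtained from lower dimension have at most $O(\delta\log2\delta)$ variables. All larger faces arise from faces within this bound by copying coefficients.

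Several ideas in the proof come from work on optimization. The relaxation modulo a lattice is Gomory's [7]. The use of the Steinitz lemma to cut a solution into short pieces follows Eisenbrand and Weismantel [5]. Exchanges based on many distinct weights appear in the knapsack algorithms of Chen, Lian, Mao and Zhang [3]; see [4] for recent algorithms with several rows. An optimization algorithm needs to retain only one optimal solution, whereas a face requires the affine span of all of them. That is supplied by Step 3 of Theorem 4.2.

We do not know whether the factor $\log2\delta$ in Theorem 5.1 can be removed. No attempt has been made to optimize $c_m$ or the function $f$, and the table of Section 6 is far too large for direct use.
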